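# Probabilistic label trees keep a small regret through a narrow hidden layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic label trees (PLTs) have zero regret for precision@$k$ when all their node classifiers are optimal. In extremeText, the implementation proposed together with this guarantee, all nodes read one hidden vector whose width $d$ is far below the number of labels. The node classifiers then cannot all be optimal in general. We ask what remains of the guarantee.

We prove that, with suitable L2 regularization and an unrestricted encoder, every local minimum of the expected training objective has precision@$k$ regret at most $2C\sqrt{D/d}$. Here $D$ is the depth of the tree and $C$ is its expected training cost. No assumption on the distribution is needed. We show that the rate $C/\sqrt d$ is optimal up to logarithmic factors, even for global minima. The width needed in the worst case therefore grows quadratically with the number of labels per example. Without regularization, there are local minima of constant regret at every width.

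## 1 Introduction

In extreme multi-label classification an instance receives a few labels out of $m$, where $m$ can reach millions. Probabilistic label trees (Jasinska et al., 2016) make this problem tractable by placing the labels at the leaves of a tree and a binary classifier in each node. Wydmuch et al. (2018) showed that PLTs extend hierarchical softmax (Morin and Bengio, 2005) consistently: the regret for precision@$k$ vanishes together with the regrets of the node classifiers.

The same paper introduced extremeText (XT), in which the nodes are logistic regressions over a shared, learned representation. XT uses 500 hidden units for as many as 670,091 labels. The matrix of scores, indexed by instances and nodes, then has rank at most 500, and the training objective is not convex. Neither more data nor a richer encoder can make the node regrets vanish in general. Nevertheless XT predicts well, and its best configuration uses L2 regularization.

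We therefore ask how wide the hidden layer must be for training to give a small precision@$k$ regret on *every* distribution. With $K$ labels per example and a balanced binary tree, we show that width
$$
d=O(K^2\log^3 m/\varepsilon^2)
$$
is enough for regret $\varepsilon$ at every local minimum. We also show that the factor $K^2/\varepsilon^2$ cannot be improved in our bound for general trees, apart from logarithms. This lower bound is caused by training: on the distributions that prove it, a model of width two predicts optimally.

Section 2 reviews earlier results, and Sections 3 and 4 define the problem and the model. Section 5 shows what goes wrong without regularization. Section 6 gives the regret bounds and Section 7 the lower bound. Complete proofs are in the appendices.

## 2 Related work

The rank limit imposed by a narrow layer is known as the softmax bottleneck (Yang et al., 2018). Several papers show that a small width still suffices to *represent* sparse label sets or the most probable labels (Guo et al., 2019; Godey and Artzi, 2026; Zucchet et al., 2026). These constructions do not show that training finds such a representation when the conditional distribution has a long tail that the model cannot fit.

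A second line of work fixes a low-dimensional code for the labels before training. Exact consistency of a convex surrogate for the multi-class 0/1 loss needs dimension $m-1$ (Ramaswamy and Agarwal, 2016). Smaller dimensions suffice under sparsity or low-noise assumptions (Hsu et al., 2009; Nueve et al., 2024). Closest to our upper bound is the result of Zhang and Scott (2023). They bound the multi-class excess risk of regression onto fixed label vectors in terms of the coherence of these vectors. In our setting the node vectors are learned and need not be incoherent.

For learned output vectors and unrestricted features, Zhu et al. (2021) show that the regularized softmax objective has no spurious local minima when the width exceeds the number of classes. We work far below this width, and do not claim that local minima are global.

Our upper bound uses two earlier ideas. Averaging a second-order condition over random directions comes from the analysis of low-rank semidefinite programs by Mei et al. (2017). The observation that a loss minimizer can have small residual correlations without being close to the truth underlies the work of Błasiok et al. (2023), which covers global minimizers for most model sizes. Our penalty is weighted by frequency, like the weighted trace norm of Salakhutdinov and Srebro (2010). The cost $C$ was studied as a measure of running time by Wydmuch et al. (2018) and Busa-Fekete et al. (2019). Here it controls the regret.

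## 3 Problem statement

Examples $(x,y)$, with $y\in\{0,1\}^m$, are drawn from a distribution $\mathbf P$. Let $\eta_j(x)=\mathbf P(y_j=1\mid x)$. A classifier computes estimates $\hat\eta_j(x)$ and returns the set $\hat{\mathcal Y}_k$ of the $k$ labels with the largest estimates. Ties are broken by a fixed order of the labels. If $\mathcal Y_k$ contains $k$ labels with the largest $\eta_j(x)$, the regret for precision@$k$ is
$$
\mathrm{reg}_{p@k}=\mathbb E_x\Big[\frac1k\sum_{j\in\mathcal Y_k}\eta_j(x)-\frac1k\sum_{j\in\hat{\mathcal Y}_k}\eta_j(x)\Big].
$$
Theorem 2 of Wydmuch et al. (2018), averaged over $x$, states that for every $k$,
$$
\mathrm{reg}_{p@k}\le 2\,\mathbb E_x\max_j|\hat\eta_j(x)-\eta_j(x)|. \tag{1}
$$

## 4 Probabilistic label trees with a shared representation

Fix a rooted tree whose leaves are the labels. Let $D$ be the largest number of nodes on a path from the root to a leaf. A node $v$ is *positive*, written $z_v=1$, if its subtree contains a relevant label. Put
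$$
a_v(x)=\mathbf P(z_{\mathrm{pa}(v)}=1\mid x),\qquad p_v(x)=\mathbf P(z_v=1\mid z_{\mathrm{pa}(v)}=1,x),
$$
where the parent of the root is always counted as positive. Then $\eta_j$ is the product of the $p_v$ along the path to $j$. An example updates a node when its parent is positive, so the expected training cost is
$$
C=\mathbb E_x\sum_v a_v(x).
$$
A binary tree has $C\le 1+2DK$ if the expected number of relevant labels is at most $K$.

A *model of width $d$* consists of node vectors $W=(w_v)$ in $\mathbb R^d$ and an encoder $u:\mathcal X\to\mathbb R^d$. Its scores are $s_v(x)=\langle w_v,u(x)\rangle$. The estimate $\hat\eta_j$ is the product of $\sigma(s_v)$ along the path to $j$, where $\sigma$ is the logistic function.

We write the logistic loss as $\ell(p,s)=\ln(1+e^s)-ps$. Every update of a node $v$ is charged $\ell(z_v,s_v)$ and an L2 penalty on the two vectors involved. The expected objective is $F=R+\frac\lambda2\Omega$, where
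$$
R=\mathbb E_x\sum_v a_v\,\ell(p_v,s_v),\qquad \Omega=\mathbb E_x\sum_v a_v\big(\|w_v\|^2+\|u(x)\|^2\big).
$$
This penalty models stochastic gradient descent that decays only the vectors it touches.

To isolate the effect of the width, we let $u$ be any square-integrable function, as is usual in the study of consistency. Local minima refer to the Euclidean norm on $W$ and the $L^2(\mathbf P)$ norm on $u$. Linear encoders are treated in Proposition 2.

The *residual* of node $v$ is $r_v(x)=a_v(x)\big(\sigma(s_v(x))-p_v(x)\big)$. If $v_1,\dots,v_l$ is the path to label $j$, telescoping as in Appendix A of Wydmuch et al. (2018) gives
$$
\hat\eta_j-\eta_j=\sum_{i=1}^l r_{v_i}\prod_{i'>i}\sigma(s_{v_{i'}}).
$$
By (1) and the Cauchy–Schwarz inequality,
$$
\mathrm{reg}_{p@k}\le 2\,\mathbb E_x\max_j|\hat\eta_j-\eta_j|\le 2\sqrt D\;\mathbb E_x\|r(x)\|_2. \tag{2}
$$
A badly estimated node contributes to the excess loss with weight $a_v$, but to $\|r\|_2^2$ with weight $a_v^2$. The residual can therefore be small even when many unlikely nodes make the excess loss large.

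## 5 Suboptimality of unregularized training

We first show that width alone does not make local minima good.

**Proposition 1.** *Let $\lambda=0$. For every $d\ge2$ there are a binary tree and a distribution, with at most one label per example and $C,D=O(\log d)$, for which $F$ has a local minimum of width $d$ with $\mathrm{reg}_{p@1}\ge 1/240$.*

In the counterexample, some node vectors are so long that the encoder can hardly move without spoiling their scores. A bit of the instance that determines the best label is then left out of the representation, and no small change can profitably bring it in. The proof is in Appendix B.

## 6 Regret bounds for regularized training

Regularization limits the lengths of the vectors, and this is enough to remove such local minima.

**Theorem 1.** *For every tree, distribution, width $d$ and $\lambda>0$, every local minimum of $F$ satisfies, for all $k$,*
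$$
\mathrm{reg}_{p@k}\le 2C\sqrt D\Big(\lambda+\frac1{4\lambda d}\Big).
$$
*For $\lambda=1/(2\sqrt d)$ the bound equals $2C\sqrt{D/d}$.*

The recommended $\lambda$ depends only on the width. The number of labels enters only through $C$ and $D$.

The next theorem applies to models that are only approximately optimized. It compares a model with the best one *of the same width*, so its last term can always be driven to zero.

**Theorem 2.** *Let $\lambda=1/(2\sqrt d)$. For a model of width $d$, let $\Delta=F(W,u)-\inf F$, where the infimum is over models of width $d$. Then, for all $k$,*
$$
\mathrm{reg}_{p@k}\le 3C\sqrt{D/d}+5\sqrt{CD\Delta}.
$$

By (2), both bounds also hold for $2\,\mathbb E_x\max_j|\hat\eta_j-\eta_j|$. The proofs, given in Appendix A, move all node vectors and the encoder along one random coordinate. The product of the two moves corrects the residual in expectation. The damage to the existing scores is proportional to $\Omega/d$, because an average coordinate carries only a $1/d$ share of the squared norms.

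The encoder of XT is linear in its weighted input features, and so cannot follow an arbitrary distribution. For such encoders the same argument gives a comparison with a PLT whose nodes read the features directly.

**Proposition 2.** *Let the instances be vectors with $\|x\|\le1$, let the encoders be linear, and let $\lambda=1/(2\sqrt d)$. Let $R^*$ be the value of $R$ for scores $s_v^*(x)=\langle w_v^*,x\rangle$, where the $w_v^*$ are any vectors of norm at most $B$. Then every local minimum of $F$ has $R\le R^*+BC/\sqrt d$.*

## 7 A matching lower bound

One might hope that exact optimization, or a different $\lambda$, would give a rate such as $C/d$ or $\sqrt{C/d}$. Either would make a width nearly linear in the number of labels per example sufficient. Both are impossible.

**Theorem 3.** *There are absolute constants $c,K_0>0$ such that the following holds for all integers $d,K$ with $K_0\le K\le\sqrt{d\ln d}$. There is a tree with at most $10d^3$ labels and $D=O(\log d)$ such that, for every $\lambda\ge0$, some distribution has at most $3K$ labels per example, cost $C=\Theta(K\log d)$, and*
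$$
\mathrm{reg}_{p@1}\ge \frac{cK}{\sqrt{d\ln d}}
$$
*at every global minimum of $F$ of width $d$.*

On this tree, Theorem 1 gives $O(K\log^{3/2}d/\sqrt d)$, so the two bounds differ by a factor $O(\log^2 d)$. The distribution depends on $\lambda$, but its cost does not. Hence no rule that chooses $\lambda$ from the tree, the width and the cost can improve Theorem 1 by more than this factor.

The construction has a tail of rare labels which uses $d-1$ dimensions. Up to logarithms, each of these dimensions saves $K/d$ of loss. There are also $K$ frequent labels, one of which has an advantage $\rho$ at each instance. Fitting this advantage saves about $\rho^2$ and takes a number of dimensions proportional to $K$. It is therefore not worth fitting when $\rho^2\ll K^2/d$.

For the squared loss this would be a calculation with singular values. The logistic loss grows only linearly, so a model could try to evade it by making a few very large errors in the tail. Appendix C excludes this by spreading every tail direction over many nodes.

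## 8 Conclusions

A regularized PLT has a small precision@$k$ regret on every distribution once its width is large compared with $C^2D$, and the quadratic dependence on $C$ is necessary up to logarithmic factors. A tree with a lower training cost is thus faster and also comes with a better guarantee at a given width and depth.

Our results concern the expected objective and give no finite-sample bounds. They are worst-case statements and are not numerically informative at $d=500$ on the usual benchmarks. The exact logarithmic factors remain open. So does the question of whether *global* minima obey the same rate without regularization.

## A Regret for precision@$k$

**Lemma 1.** *Let $\omega_v$ and $f(x)$ be vectors of norm at most one in $\mathbb R^q$, with $f$ measurable. Draw $\xi$ uniformly from $\{\pm1\}^q$ and, independently, $b$ uniformly from the $2d$ signed coordinate vectors of $\mathbb R^d$. For $\tau>0$ put*
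$$
w_v'=w_v+\sqrt\tau\,\langle\xi,\omega_v\rangle b,\qquad u'(x)=u(x)+\sqrt\tau\,\langle\xi,f(x)\rangle b.
$$
*Then*
$$
\mathbb E_{\xi,b}F(W',u')-F(W,u)\le\tau\Big(\mathbb E_x\sum_v r_v\langle\omega_v,f\rangle+\lambda C+\frac{\Omega}{4d}\Big)+\frac38C\tau^2.
$$

*Proof.* Fix $x$ and $v$, and write $\alpha=\langle\xi,\omega_v\rangle$ and $g=\langle\xi,f(x)\rangle$. Both variables have second moment at most $1$ and fourth moment at most $3$. Also $\mathbb E[\alpha g]=\langle\omega_v,f(x)\rangle$. The score changes by
$$
\delta=\sqrt\tau\,\langle b,\alpha u+gw_v\rangle+\tau\alpha g.
$$
Since $\mathbb Eb=0$ and $\mathbb E\,bb^\top=I/d$, we have $\mathbb E\delta=\tau\langle\omega_v,f\rangle$ and
$$
\mathbb E\delta^2=\frac\tau d\,\mathbb E\|\alpha u+gw_v\|^2+\tau^2\mathbb E[\alpha^2g^2]\le\frac{2\tau}d\big(\|u\|^2+\|w_v\|^2\big)+3\tau^2.
$$
The second derivative of $\ell$ in the score is at most $1/4$, so
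$$
a_v\ell(p_v,s_v+\delta)\le a_v\ell(p_v,s_v)+r_v\delta+a_v\delta^2/8.
$$
The expected increase of $\|w_v\|^2+\|u\|^2$ is $\tau\,\mathbb E[\alpha^2+g^2]\le2\tau$. Summing over $v$ and averaging over $x$ proves the lemma. ∎

**Lemma 2.** *Let $\lambda>0$. At a local minimum of $F$, we have $\mathbb E_x\sum_v r_vs_v=-\lambda\Omega/2$. Moreover, for all $\omega_v,f$ as in Lemma 1,*
$$
-\mathbb E_x\sum_v r_v\langle\omega_v,f\rangle\le C\Big(\lambda+\frac1{4\lambda d}\Big). \tag{3}
$$
*Both claims also hold at local minima over linear encoders, provided that $f$ is linear.*

*Proof.* The derivative of $F(tW,tu)$ at $t=1$ vanishes. We may differentiate under the expectation because $\ell$ is Lipschitz in the score and the scores are integrable. This gives $2\,\mathbb E_x\sum_v r_vs_v+\lambda\Omega=0$, which is the first claim.

For all $p\in[0,1]$ and real $s$,
$$
-(\sigma(s)-p)s\le \frac{|s|}{1+e^{|s|}}\le\frac12.
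$$
Hence $\Omega\le C/\lambda$.

The perturbation in Lemma 1 has finitely many outcomes, and each tends to zero with $\tau$. For small $\tau$, none of them decreases $F$. The coefficient of $\tau$ in Lemma 1 is therefore nonnegative, and (3) follows. If $u$ and $f$ are linear, all the encoders used in this proof are linear. ∎

*Proof of Theorem 1.* Let the $\omega_v$ be the standard basis vectors indexed by the nodes. Let $f(x)=-r(x)/\|r(x)\|_2$, with $f(x)=0$ if $r(x)=0$. The left side of (3) is then $\mathbb E_x\|r\|_2$. Now apply (2). ∎

*Proof of Theorem 2.* We may assume $\Delta\le C$, since otherwise the bound exceeds one. The zero model has objective $C\ln2$, and $R\ge0$. Thus $\lambda\Omega/2\le C\ln2+\Delta$, and
$$
\lambda C+\frac\Omega{4d}\le\frac{(\frac12+\ln2)C+\Delta}{\sqrt d}\le\frac{1.2\,C}{\sqrt d}+\sqrt{C\Delta}.
$$
Put $\Gamma=\mathbb E_x\|r\|_2-\lambda C-\Omega/(4d)$. If $\Gamma>0$, apply Lemma 1 with the same $\omega_v,f$ as above and $\tau=4\Gamma/(3C)$. Some outcome lowers $F$ by at least $2\Gamma^2/(3C)$, and this cannot exceed $\Delta$. In either case $\Gamma\le\sqrt{3C\Delta/2}$. Therefore $\mathbb E_x\|r\|_2\le1.2\,C/\sqrt d+2.3\sqrt{C\Delta}$, and (2) completes the proof. ∎

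*Proof of Proposition 2.* Convexity of $\ell$ in the score gives
$$
R-R^*\le\mathbb E_x\sum_v r_vs_v-\mathbb E_x\sum_v r_vs_v^*.
$$
By Lemma 2 the first term is nonpositive. Inequality (3), with $\omega_v=w_v^*/B$ and $f(x)=x$, gives $-\mathbb E_x\sum_v r_vs_v^*\le BC/\sqrt d$. ∎

## B Local minima without regularization

This appendix and the next use one estimate. Let $\phi(e)=\min(e^2,|e|)$. For all $p$, $s^\circ$ and $e$,
$$
\ell(p,s^\circ+e)-\ell(p,s^\circ)\ge(\sigma(s^\circ)-p)\,e+
\begin{cases}\phi(e)/20&\text{if }|s^\circ|\le1,\\ 0&\text{otherwise.}\end{cases} \tag{4}
$$
The second case is convexity. The first holds for $|e|\le1$ because $\sigma'\ge1/10$ on $[-2,2]$, and it extends to $|e|>1$ by convexity.

*Proof of Proposition 1.* The root has two children. The first is the parent of two *target* leaves. The second has two children of its own. One of these is the parent of two *anchor* leaves. The other is the root of a balanced binary tree with $d$ bottom nodes, each the parent of a pair of leaves.

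Every inner node has $p_v=1/2$, and a positive inner node has exactly one positive child. Thus $a_v=1/4$ for the targets, $a_v=1/8$ for the anchors, and $a_v\ge1/(16d)$ for the other leaves. Clearly $C,D=O(\log d)$.

Let $x=(j,h)$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$, and let $\mathbf e_i$ denote the coordinate vectors. Define a model by $u^\circ(j,h)=\mathbf e_j$ and the following node vectors: $\pm\mathbf 1$ for the anchors, $\pm3d\,\mathbf e_i$ for the $i$-th pair of leaves, and zero elsewhere. Let $s^\circ$ be its scores. Give the two targets $p_v=1/2\pm\rho h$, where $\rho=1/60$. Give all other leaves $p_v=\sigma(s_v^\circ)$.

The prediction of this model does not depend on $h$. For each $j$, the marginal probability of any fixed label averages to at most $1/8$ over $h$. The best label always has probability $1/8+\rho/4$. The regret is therefore at least $1/240$.

To prove local minimality, consider a nearby model and write $u(j,h)=\bar u_j+hg_j$. Let $g_j'$ be $g_j$ with its $j$-th coordinate set to zero, and put
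$$
Q_j=\tfrac14\langle\mathbf 1,g_j\rangle^2+d\|g_j'\|^2,\qquad Q=\sum_jQ_j.
$$
Let $S_j$ consist of the anchors and the pairs with index $i\ne j$. Then $\sum_{v\in S_j}a_v\langle w_v^\circ,g_j\rangle^2\ge Q_j$, and $Q_j$ is a positive definite form in $g_j$. Hence, in a small enough neighborhood, all scores change by at most one,
$$
\sum_{v\in S_j}a_v\langle w_v,g_j\rangle^2\ge\frac{Q_j}2,\qquad\text{and}\qquad\sum_j\langle w,\bar u_j\rangle^2\ge\frac{\|w\|^2}2\quad\text{for all }w\in\mathbb R^d.
$$

The score $s_v^\circ$ does not depend on $h$. The average of $(s_v-s_v^\circ)^2$ over $h$ is therefore $(\langle w_v,\bar u_j\rangle-s_v^\circ)^2+\langle w_v,g_j\rangle^2$. Apply the first case of (4) to the targets and to $S_j$, and convexity to the other nodes. This gives
$$
d\,\big(F(W,u)-F(W^\circ,u^\circ)\big)\ge\frac Q{40}+\sum_{v\text{ target}}\frac14\Big(\frac{\|w_v\|^2}{40}-\rho\sum_j|\langle w_v,g_j\rangle|\Big).
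$$
For any vector $w$ with coordinates $w(j)$,
$$
|\langle w,g_j\rangle|\le|w(j)|\,|\langle\mathbf 1,g_j\rangle|+\big(\sqrt d\,|w(j)|+\|w\|\big)\|g_j'\|.
$$
By Cauchy–Schwarz, $\sum_j|\langle w,g_j\rangle|\le4\|w\|\sqrt Q$. The lower bound above is thus at least
$$
\sum_{v\text{ target}}\Big(\frac Q{80}+\frac{\|w_v\|^2}{160}-\rho\|w_v\|\sqrt Q\Big).
$$
This is nonnegative because $\rho^2\le4/(80\cdot160)$. ∎

## C The lower bound for global minima

We prove Theorem 3. Put $A=2000$, $K_0=320A$, and
$$
n=d-1,\qquad L=2\sqrt{\ln(80d^4)},\qquad \rho=\frac{10^{-5}K}{L\sqrt n}.
$$
The assumptions imply $\rho\le10^{-5}$ and $K\le d\le2n$. We show that the regret is at least $\rho/8$.

### C.1 The tree

We use the standard four-wise independent family (Alon et al., 1986). Let $\mathbb F$ be the smallest field of characteristic two with more than $n$ elements, and fix distinct nonzero $\zeta_1,\dots,\zeta_n\in\mathbb F$. Let $\Theta$ be the family of vectors
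$$
\theta=\big((-1)^{\mathrm{Tr}(\mu\zeta_i+\nu\zeta_i^3)}\big)_{i=1}^n,\qquad(\mu,\nu)\in\mathbb F^2.
$$
Its size $N\le4n^2$ is a power of two, and it is closed under coordinatewise products. The coordinates of a uniform member are four-wise independent uniform signs. In particular,
$$
\mathbb E\langle\theta,\gamma\rangle^2=\|\gamma\|^2,\qquad\mathbb E\langle\theta,\gamma\rangle^4\le3\|\gamma\|^4\qquad(\gamma\in\mathbb R^n). \tag{5}
$$

The root has $3K$ children: $K$ *head* leaves, $K$ *rival* leaves, and the roots of $K$ complete binary subtrees. Each subtree has $N$ pairs of sibling leaves, indexed by $\Theta$. We call these the *tail* leaves. The two leaves of the pair $\theta$ carry the vectors $\theta_v=\theta$ and $\theta_v=-\theta$. There are $2K+2KN\le10d^3$ labels, and $D=\log_2N+3$.

Every inner node has $p_v=1/2$. If the root is positive, exactly one of the first two subtrees is positive, and its other children are drawn independently. Inside a subtree, a positive inner node has exactly one positive child. This defines a distribution for any choice of leaf probabilities $p_v(x)$ that sum to one on each tail pair. An example has at most $3K$ labels.

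The weights $a_v$ do not depend on $x$. They equal $1/2$ on heads and rivals, and $1/(4N)$ on tail leaves. Each of these three groups has total weight $K/2$. Moreover,
$$
C=1+\tfrac32K+\tfrac12K(\log_2N+1)=\Theta(K\log d).
$$

For vectors indexed by nodes we use the inner product $\langle f,g\rangle_a=\sum_va_vf_vg_v$. The following vectors, each zero outside the stated set, are orthonormal:

- $\chi_h$ equals $\sqrt2$ on the head $h$;
- $\psi_0$ equals $\sqrt{2/K}$ on the rivals;
- $\psi_i$ equals $\sqrt{2/K}\,\theta_{v,i}$ on each tail leaf $v$, for $1\le i\le n$.

In both cases below, $\mathcal X$ is finite and all $p_v$ lie in $(0,1)$. For $\lambda>0$ the objective is then coercive in $(W,u)$. For $\lambda=0$ it is coercive on the closed set of score matrices of rank at most $d$. Global minima therefore exist.

### C.2 Strong regularization

Suppose $\lambda\ge\rho/\sqrt{2KC}$. Let the instance be a uniformly chosen head $h$. Put $p_h=1/2+\rho$, and $p_v=1/2$ for all other nodes. By the AM–GM and Cauchy–Schwarz inequalities,
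$$
\frac\lambda2\Omega\ge\frac\lambda2\Big(\frac K2\mathbb E\|w_h\|^2+C\,\mathbb E\|u\|^2\Big)\ge\lambda\sqrt{KC/2}\;\mathbb E|s_h|\ge\frac\rho2\,\mathbb Es_h.
$$
Applying (4) with $s^\circ=0$ gives $F(W,u)-F(0,0)\ge\frac1{20}\mathbb E\sum_va_v\phi(s_v)$. All scores of a global minimum are therefore zero, and it predicts a fixed label. Its regret is at least $\frac\rho2(1-1/K)\ge\rho/8$.

### C.3 Weak regularization

Now suppose $\lambda<\rho/\sqrt{2KC}$, so that $\lambda\sqrt{2C/K}<\rho/K$.

**The distribution.** Let
$$
\mathcal T=\{t\in\{\pm1\}^n:\ |\langle\theta,t\rangle|\le L\sqrt n\text{ for all }\theta\in\Theta\}.
$$
By Hoeffding's inequality, $\mathcal T$ misses at most a fraction $2Ne^{-L^2/2}\le1/2$ of the cube. An instance is a pair $x=(t,h)$ of a uniform $t\in\mathcal T$ and an independent uniform head $h$. Put $t_0=1$. The set $\mathcal T$ is invariant under coordinatewise multiplication by members of $\Theta$. Averaging over these multiplications shows that $t_0,\dots,t_n$ are orthonormal random variables.

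Let $\beta_0=\rho\sqrt{K/2}$ and $\beta_1=\dots=\beta_n=\beta=\sqrt{K/2}/(L\sqrt n)$. Define
$$
s^\circ(t)=\sum_{i=0}^n\beta_it_i\psi_i,\qquad G(t)=\lambda\sqrt C\sum_{i=0}^nt_i\psi_i,
$$
$$
p_v(t,h)=\sigma(s_v^\circ(t))+G_v(t)+\rho\,\mathbf 1[v=h].
$$
On tail leaves, $|s_v^\circ|\le1$ and $|G_v|\le10^{-5}$, and both quantities change sign within a pair. On rivals, $s_v^\circ=\rho$ and $0\le G_v\le\rho/K$. On all other nodes both vanish. The $p_v$ thus define a distribution as in Section C.1.

The label $h$ has marginal probability $1/4+\rho/2$, and every other label has at most $1/4+\rho/4$. It suffices to prove that a global minimum predicts $h$ with probability at most $1/2$.

Fix a global minimum $(W,u)$. Its score vectors $s(x)$ lie in a subspace $V$ of dimension at most $d$. Put
$$
e(x)=s(x)-s^\circ(t),\qquad H(x)=\sum_va_v\phi(e_v(x)).
$$

**Step 1: the scores are close to $s^\circ$.** For every model, the AM–GM inequality and Bessel's inequality give
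$$
\mathbb E\langle G,s\rangle_a=\lambda\sqrt C\sum_{i=0}^n\Big\langle\sum_va_v\psi_{i,v}w_v,\ \mathbb E[t_iu]\Big\rangle\le\frac\lambda2\Big(\sum_va_v\|w_v\|^2+C\,\mathbb E\|u\|^2\Big)=\frac\lambda2\Omega.
$$
Equality holds for the model of width $n+1=d$ with coordinates
$$
w_{v,i}^\circ=C^{1/4}\sqrt{\beta_i}\,\psi_{i,v},\qquad u_i^\circ=C^{-1/4}\sqrt{\beta_i}\,t_i,
$$
whose scores are $s^\circ$. Combining these two facts with (4), we obtain
$$
0\ge F(W,u)-F(W^\circ,u^\circ)\ge\frac1{20}\mathbb EH-\frac\rho2\,\mathbb Ee_h(t,h).
$$
Since $\rho\le1/40$, we have $\rho|e|\le\phi(e)/40+10\rho^2$ for every real $e$. Hence $\frac\rho2|e_h|\le H/40+5\rho^2$, and
$$
\mathbb EH\le200\rho^2. \tag{6}
$$

Assume from now on that the model predicts $h$ with probability greater than $1/2$. We derive a contradiction with (6).

**Step 2: correct predictions put special vectors into $V$.** Draw $t$ and two heads $h,h'$ independently. By (6) and Markov's inequality, each of the conditions
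$$
H(t,h)\le A\rho^2,\qquad H(t,h')\le A\rho^2,\qquad\tfrac12\phi(e_h(t,h'))\le A\rho^2/K
$$
fails with probability at most $1/10$. With probability greater than $1/5$, all three hold and the prediction at $(t,h)$ is $h$. So there is a set $J$ of at least $K/5$ heads $h$ for which such $t,h'$ exist. Fix one choice for each $h\in J$, and put
$$
\delta^h=s(t,h)-s(t,h')=e(t,h)-e(t,h')\in V.
$$

By the first condition, some rival $v$ has $\phi(e_v(t,h))\le2A\rho^2/K\le\rho^2/16$. Its score is at least $3\rho/4$. The head $h$ is its sibling and is predicted, so $s_h(t,h)\ge3\rho/4$. The third condition gives $|s_h(t,h')|\le\rho/4$. Therefore
$$
\langle\chi_h,\delta^h\rangle_a\ge\frac{\rho}{2\sqrt2}\qquad(h\in J). \tag{7}
$$

**Step 3: removing the large errors.** We have chosen at most $2K$ instances, each with $H\le A\rho^2$. At these instances no head has $|e_v|>1$, because $A\rho^2<1/2$. Call a tail leaf *bad* if $|e_v|>1$ at one of them. The bad leaves have total weight at most $2KA\rho^2$, so they form at most a fraction $4A\rho^2\le1/12$ of the tail.

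Let $S$ consist of the heads and the tail leaves that are not bad. On $S$ we have $\phi(e_v)=e_v^2$ at all chosen instances, so
$$
\|\delta^h\mathbf 1_S\|_a\le2\sqrt A\,\rho\qquad(h\in J). \tag{8}
$$
Put $\tilde\psi_i=\psi_i\mathbf 1_S$ for $1\le i\le n$. By (5) and Cauchy–Schwarz, the bad leaves contribute at most $\sqrt{3/12}\,\|\gamma\|^2$ to $\|\sum_i\gamma_i\psi_i\|_a^2$. Hence
$$
\tfrac12\|\gamma\|^2\le\Big\|\sum_{i=1}^n\gamma_i\tilde\psi_i\Big\|_a^2\le\|\gamma\|^2\qquad(\gamma\in\mathbb R^n). \tag{9}
$$

**Step 4: $V$ misses many tail directions.** Let $U_0$ be the span of the $\tilde\psi_i$, which has dimension $n$ by (9). Let $U$ be the orthogonal sum of $U_0$ and the span of the $\chi_h$. Let $\Pi$ be the orthogonal projection onto $U\cap V^\perp$. Its rank is at least $n+K-d=K-1$.

For $h\in J$, the vector $\Pi\chi_h$ is orthogonal to $\delta^h$, and $\chi_h-\Pi\chi_h$ is supported on $S$. By (7) and (8),
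$$
\frac\rho{2\sqrt2}\le\langle\chi_h-\Pi\chi_h,\delta^h\rangle_a\le2\sqrt A\,\rho\,\|\chi_h-\Pi\chi_h\|_a.
$$
Thus $\|\Pi\chi_h\|_a^2\le1-1/(32A)$ for $h\in J$.

Compute the trace of $\Pi$ in a basis of $U$ made of the $\chi_h$ and an orthonormal basis of $U_0$. The heads contribute at most $K-K/(160A)$. So $U_0$ contributes at least $K/(160A)-1\ge K/(320A)$. By (9), the map $\gamma\mapsto\sum_i\gamma_i\tilde\psi_i$ onto $U_0$ has all singular values at least $1/\sqrt2$. It follows that
$$
\sum_{i=1}^n\|\Pi\tilde\psi_i\|_a^2\ge\frac K{640A}. \tag{10}
$$

**Step 5: the missing directions cost too much.** Since $U$ is supported on $S$,
$$
q(t):=\Pi s^\circ(t)=\beta\sum_{i=1}^nt_i\,\Pi\tilde\psi_i.
$$
By (10), $M:=\mathbb E\|q\|_a^2\ge\beta^2K/(640A)$. By Cauchy–Schwarz, $\|q(t)\|_a^2\le nM$ for every $t$.

We next bound the entries of $q$. Every $f\in U$ satisfies $|f_v|\le2\sqrt{n/K}\,\|f\|_a$. On tail leaves this follows from (9), and on heads from $K\le2n$. Apply this bound to $f=\Pi\sum_i\gamma_i\tilde\psi_i$ for unit vectors $\gamma$. It shows that $q_v(t)$ is a linear form in $t$ whose coefficient vector has norm at most $2\beta\sqrt{n/K}=\sqrt2/L$.

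For $t$ uniform on the cube, Hoeffding's inequality and a union bound over the leaves give
$$
\Pr(\|q\|_\infty>1)\le20d^3e^{-L^2/4}=\frac1{4d}.
$$
For $t$ uniform on $\mathcal T$ this probability is at most $1/(2d)$. Consequently,
$$
\mathbb E\big[\|q\|_a^2\,\mathbf 1[\|q\|_\infty\le1]\big]\ge M-\frac{nM}{2d}\ge\frac M2.
$$

Finally, $s(x)\in V$ is orthogonal to $q(t)$, so $\langle q,e\rangle_a=-\|q\|_a^2$. If $|q_v|\le1$, then $|q_ve_v|\le q_v^2/2+\phi(e_v)$. Hence $H\ge\|q\|_a^2/2$ whenever $\|q\|_\infty\le1$. Taking expectations,
$$
\mathbb EH\ge\frac M4\ge\frac{K^2}{5120\,A\,L^2n}=\frac{10^{10}\rho^2}{5120\,A}>900\rho^2.
$$
This contradicts (6). A global minimum therefore misses $h$ with probability at least $1/2$, and its regret is at least $\rho/8\ge cK/\sqrt{d\ln d}$. ∎
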